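# The Price of Choosing Where to Refuse: Lower Bounds for Calibration in the Conjugate Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive conjugate predictor refuses by comparing one conjugate score with a threshold, and its calibration error is stated to be $O(\sqrt{\log n/n})$ for $n$ calibration points. We ask what it costs to compete with every refusal rule that is monotone in the score and its conjugate. We assume that this pair has a bounded density and that some monotone rule meets the error target, with a vanishing margin, on a constant fraction of the objects. If the calibrated rule must itself be monotone, the optimal rate is exactly $(\log n)^{3/4}/\sqrt n$, so the stated rate is out of reach. If the rule may be arbitrary, we prove a lower bound of order $\sqrt{\log n/n}$ for every algorithm and attain it up to a factor $\log\log n$. Hence every rate-optimal calibrator must sometimes prefer a less confident prediction to a more confident one. Both lower bounds hold for uniformly distributed scores.

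## 1 INTRODUCTION

**Motivation** The inductive conjugate predictor (ICP) of Anonymous (2016) attaches two numbers to an object: the non-conformity score of its best label, and the conjugate score of that label. ICP replaces the conformal predictor's acceptance region in the plane of these numbers by a region of a different shape. Calibration then chooses a single threshold. Theorem 3.2 of that paper rests on locating the threshold to within $O(\sqrt{\log n/n})$ in the error level. A fixed shape can waste many refusals, so it is natural to let calibration choose the whole boundary. We determine how much of the guarantee survives.

**Applications** The regions we compete with include those of conformal and conjugate predictors. They also include thresholds on the best score and on the difference or ratio of the two scores. Our bounds give the cost of matching all monotone choices at once.

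**Organization & Contributions** Section 2 states the problem and reviews earlier work. Section 3 proves the lower bounds. Section 4 gives a calibrator that nearly attains the general one. Table 1 summarizes the results.

Table 1: Calibration Error Against All Monotone Regions, Under the Assumptions of Subsection 2.2

| Calibrated rule | Lower bound | Upper bound |
|---|---|---|
| Monotone | $(\log n)^{3/4}/\sqrt n$ (Thm. 3.2) | $(\log n)^{3/4}/\sqrt n$ (Thm. 3.2) |
| Arbitrary | $\sqrt{\log n/n}$ (Thm. 3.3) | $\sqrt{\log n/n}\,\log\log n$ (Thm. 4.1) |

## 2 PROBLEM DESCRIPTION & BACKGROUND

We first describe refusal rules as regions of a triangle. Next, in Subsection 2.2, we define the guarantee. Subsection 2.3 recalls a matching theorem and the closest earlier results.

### 2.1 Refusing in the Conjugate Plane

Fix the core training set and a non-conformity score with values in $[0,1]$. For an object $X$, let $\alpha$ be the smallest score of any label. Let $\beta$ be its conjugate score, the smallest score of any other label, as in Algorithm 2 of Anonymous (2016). Put

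$$W=(\alpha,1-\beta)\in T=\{(u,v)\in[0,1]^2:u+v\le1\}.$$

Smaller coordinates mean more confidence. Let $\xi=1$ if the best label is wrong and $\xi=0$ otherwise. Write $\mu$ for the law of $W$ and $\eta(w)=P(\xi=1\mid W=w)$. Every pair $(\mu,\eta)$ occurs with two labels: take $X=(u,v)$, scores $u$ and $1-v$ for labels $0$ and $1$, and true label $\xi$.

A *rule* is a function $f:T\to[0,1]$ giving the probability of predicting. Its decisive rate and error mass are

$$c(f)=\int f\,d\mu,\qquad e(f)=\int f\eta\,d\mu .$$

Thus $e(f)/c(f)$ is the training conditional error probability of decisive predictions. We identify sets with their indicators.

A rule is *monotone* if it is non-increasing in both coordinates. Such a rule is a mixture of *lower sets*, which are sets closed under decreasing a coordinate. Apart from ties, ICP predicts on the lower set $\{\beta>\alpha^*\}$. The conformal predictor returns a singleton on the lower set $\{\alpha\le\alpha^*<\beta\}$.

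The shape matters. Let $\mu$ be uniform and $\eta=\frac12\mathbf 1\{u+v>0.9\}$, so that the base error is $9.5\%$. Every ICP region of positive mass has decisive error at least $5\%$. The lower set $\{u+v\le0.9\}$ makes no errors and refuses $19\%$ of the objects.

### 2.2 Controlling Errors and Refusals

Fix a target $\epsilon\in(0,1)$. A *calibrator* maps $n$ i.i.d. copies of $(W,\xi)$, and possibly some independent randomness, to a rule $\hat f$. Define

$$c^*(r)=\max\{c(S): S\text{ a lower set},\ e(S)\le r\,c(S)\}.$$

When $\mu$ has a density, the maximum is attained by Helly's selection theorem. A rule is *$\Delta$-accurate* if

$$e(f)\le(\epsilon+\Delta)\,c(f)\quad\text{and}\quad c(f)\ge c^*(\epsilon-\Delta)-\Delta .$$

This is the analogue of Propositions 3.3 and 3.4 of Anonymous (2016), which place the calibrated threshold between the ideal thresholds for $\epsilon\pm\Delta$.

Our upper bounds hold on the class $\mathcal P_\Delta$ of distributions such that $\mu$ has density at most $L$ and $c^*(\epsilon-\Delta)\ge c_0$. Here $L$ and $c_0>0$ are fixed and known. Some feasibility assumption is needed, since no decisive rule meets the target when $\eta$ is a constant above $\epsilon$ (see Wang et al., 2026, Appendix B.10).

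Throughout, $n$ is sufficiently large. The letters $C$ and $\kappa$ denote positive constants that may change between lines. They depend at most on $\epsilon$, $L$, $c_0$ and a confidence parameter $\delta\in(0,1)$.

### 2.3 Lower Sets and Up-Right Matching

**Theorem 2.1.** *(Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989) Let $U_1,\dots,U_m$ be independent uniform points of a square, with independent uniform signs $\sigma_i$. For $m\ge2$, taking the supremum over lower sets,*

$$\operatorname{Rad}(m):=\mathbb E\sup_S\sum_{i\le m}\sigma_i\mathbf 1_S(U_i)\asymp\sqrt m\,(\log m)^{3/4}.$$

The theorem is usually stated for the number of unmatched points in an up-right matching. Hall's theorem gives the form above. We repeatedly use that adding independently signed points can only increase such an expected supremum.

**Remark** For a single threshold and a decisive rate bounded below, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\Delta=O(n^{-1/2})$. Angelopoulos (2026) studies that case through stability. Planar lower sets lie at the critical entropy exponent. There, the usual hypercube arguments give the lower bound $n^{-1/2}$ (Mammen and Tsybakov, 1999), and general entropy bounds leave a logarithmic gap (Han, 2021, Remark 2.4). Theorem 2.1 reduces the gap to $(\log n)^{3/4}$. We know of no earlier result that improves either end for arbitrary $\eta$.

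Several ideas below are borrowed:

- A curve whose slope takes steps of size $(\log n)^{-1/2}$ comes from Shor (1986).
- Hiding a path by a second moment bound follows Arias-Castro et al. (2008), who build on Häggström and Mossel (1998).
- Our moment recursion resembles that for polymers on hierarchical lattices (Lacoin and Moreno, 2010).
- Section 4 uses wavelet thresholding (Donoho and Johnstone, 1994), together with tests inspired by the weighted test of Arias-Castro et al. (2008) and the multiscale test of Chatterjee and Zeitouni (2018).

## 3 LOWER BOUNDS

We first reduce both bounds to hiding a perturbation of a constant error rate. Subsection 3.2 then treats monotone rules, and Subsection 3.3 treats arbitrary rules.

### 3.1 Hidden Gains

A calibrator is *defeated at $\Delta$* if there is a distribution with uniform $\mu$ and $c^*(\epsilon-\Delta)\ge0.8$ on which, with probability at least $0.9$,

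$$c(\hat f)<1/2\quad\text{or}\quad e(\hat f)>(\epsilon+\Delta)\,c(\hat f).$$

For $\Delta<0.3$, such an output is not $\Delta$-accurate. In the constructions below, $\mu$ is uniform, $p=\epsilon+2\Delta$, and $\eta=p-\theta$ for a random function $\theta$. We call $\langle f,\theta\rangle=\int f\theta\,d\mu$ the *gain* of $f$.

**Lemma 3.1.** *Suppose that, with probability $\pi>0$, some lower set of mass at least $0.8$ has gain at least $3\Delta$. If $P(\langle\hat f,\theta\rangle\ge\Delta/2)\le\pi/10$, then the calibrator is defeated at $\Delta$.*

*Proof.* We have $e(f)=p\,c(f)-\langle f,\theta\rangle$. Hence the first event implies $c^*(\epsilon-\Delta)\ge0.8$. An output that avoids both failures has gain at least $\Delta/2$. Conditioning on the first event and averaging over $\theta$ gives the claim. □

### 3.2 Monotone Rules

**Theorem 3.2.** *Let $\Delta_n=(\log n)^{3/4}/\sqrt n$.*

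1. *Every calibrator with monotone output is defeated at $\kappa\Delta_n$.*
2. *Consider the direct extension of ICP: maximize the number $n_{\rm dec}$ of decisive calibration points over the lower sets with $(n_{\rm err}+1)/(n_{\rm dec}+1)\le\epsilon$, where $n_{\rm err}$ counts the decisive errors. For $\Delta=C\Delta_n$, it is $\Delta$-accurate on $\mathcal P_\Delta$ with probability at least $1-\delta$.*

*Proof.* We begin with part 2. Rejection sampling extracts $n$ points of law $\mu$ from $\lceil2Ln\rceil$ uniform points with probability at least $1/2$, independently of the extracted values. So the Rademacher average under $\mu$ is at most $2\operatorname{Rad}(\lceil2Ln\rceil)$. By symmetrization and Markov's inequality, with probability at least $1-\delta$ the empirical versions of $c$ and $e$ are within $r=C\Delta_n$ of the truth on all lower sets.

Take $\Delta=4r/c_0$. The set attaining $c^*(\epsilon-\Delta)$ is then empirically feasible. The output therefore has $c\ge c^*(\epsilon-\Delta)-2r\ge c_0/2$ and $e-\epsilon c\le2r\le\Delta c$.

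For part 1, divide $Q=[0.3,0.5]^2$ into $N=\lceil\sqrt n\rceil^2$ equal square cells with independent signs $\sigma_j$. Put $\ell=(\log N)^{3/4}$ and $\Sigma(f)=\sum_j\sigma_j\bar f_j$, where $\bar f_j$ is the average of $f$ on cell $j$.

*Passing from points to cells.* Define $R(r)$ like $\operatorname{Rad}(r)$, but with one uniform point in each of $r$ distinct, uniformly chosen cells. If $r\le N/2$, then $4r$ independent points occupy at least $r$ cells with probability at least $1/2$. This event is independent of the first points to enter the first $r$ occupied cells. Hence $R(r)\le2\operatorname{Rad}(4r)$. Splitting larger sets into three groups gives

$$R(r)\le C\sqrt r\,\ell\qquad(r\le N).\tag{1}$$

Now draw $\lfloor\tau N\rfloor$ independent points. Let layer $i$ contain the $i$th point of each cell that has one. Its expected size is at most $N\tau^i$, so

$$\kappa\sqrt{\tau N}\,\ell\le\operatorname{Rad}(\lfloor\tau N\rfloor)\le R(N)+C\sqrt N\,\ell\sum_{i\ge2}\tau^{i/2}.$$

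A small constant $\tau$ gives $R(N)\ge\kappa\sqrt N\ell$. The boundary of a lower set cuts at most $2\sqrt N$ cells, so $\mathbb E\sup_S\Sigma(S)\ge R(N)-2\sqrt N$. By the bounded differences inequality, for an absolute constant $\kappa_1>0$,

$$P\Big(\sup_S\Sigma(S)\ge\kappa_1\sqrt N\,\ell\Big)\to1.\tag{2}$$

*The prior.* For a small constant $q$, let $\theta=q\sigma_j/2$ on cell $j$ and $\theta=0$ outside $Q$. Then $\langle f,\theta\rangle=0.04\,q\,\Sigma(f)/N$. The union of a lower set of $Q$ with $\{u<0.3\}\cup\{v<0.3\}$ is a lower set of mass at least $0.84$. Take $\Delta=0.01\,q\kappa_1\Delta_n$. By (2), the probability $\pi$ of Lemma 3.1 tends to one.

*The calibrator.* Generate each label in cell $j$ as follows. With probability $q$, set $\xi=\mathbf 1\{\sigma_j=-1\}$ and call the cell revealed. Otherwise draw a Bernoulli variable of mean $(p-q/2)/(1-q)$. This has the required law.

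The unrevealed signs are independent of the data, so their contribution to $\Sigma(\hat f)$ has second moment at most $N$. Since $\hat f$ is monotone, the revealed cells contribute at most a supremum over lower sets. They form a uniform set given their number, whose mean is at most $qN$. By Jensen's inequality and (1), this nonnegative supremum has mean at most $C\sqrt{qN}\ell$.

A gain of $\Delta/2$ requires $\Sigma(\hat f)\ge\kappa_1\sqrt N\ell/10$. This has probability at most $C\sqrt q+o(1)$. Choosing $q$ small and applying Lemma 3.1 concludes the proof. □

### 3.3 Arbitrary Rules

The preceding prior is easy for a non-monotone calibrator, which can treat every cell separately. For the general bound we concentrate the perturbation near one hidden curve.

**More Notation & Observations:**

i. Use coordinates $x=u-v+\frac12$ and $y=u+v-0.95$. Then $d\mu=dx\,dy$, and $T$ contains the strip $[0,1)\times[-\frac1{20},\frac1{20}]$. If $g$ is 1-Lipschitz and $|g|\le\frac1{20}$, then $\{y\le g(x)\}$ is a lower set of mass at least $0.81$. We extend functions on $[0,1]$ by constants.

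ii. Let $J=\lfloor\frac14\log_2n\rfloor$, $a=a_0J^{-1/2}$ and $s=s_0J^{-1/4}$, where $a_0,s_0$ are small constants.

iii. Take independent variables uniform on $[-\frac12,\frac12]$: the two endpoint values of an affine function $G_0$ on $[0,1]$, and one variable $\sigma_I$ for each dyadic interval $I$ of length $2^{-k}$, $0\le k<J$. Put

$$G_{k+1}(x)=G_k(x)+\sum_{|I|=2^{-k}}\sigma_I\operatorname{dist}(x,I^c).$$

All these functions are bounded by one in absolute value.

iv. Fix an even real Schwartz function $\phi$ with Fourier support in $\{\frac12<|\omega|<1\}$ and $\phi\ge1$ on $[-1,1]$. A multiple of the cosine transform of a nonnegative bump has these properties. Define

$$\vartheta(x,y)=\frac{s}{\sqrt{an}}\sum_{k<J}\ \sum_{|I|=2^{-k}}\sigma_I\,2^k\,\mathbf 1_I(x)\,\phi\big(2^k(y/a-G_k(x))\big),$$

and let $\theta=\vartheta\,\mathbf 1\{|y|\le\frac1{20}\}$.

v. We have $\|\theta\|_\infty\le Cn^{-1/4}$, so $\eta\in[0,1]$. For $|y|>\frac1{20}$, the decay of $\phi$ gives $|\vartheta|\le Cn^{-1/2}y^{-2}$. Thus $\vartheta-\theta$ has $L^1$ and $L^2$ norms $O(n^{-1/2})$.

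**Theorem 3.3.** *Every calibrator is defeated at $\kappa\sqrt{\log n/n}$.*

*Proof.* For small $\kappa$, Proposition 3.4 bounds $\pi$ away from zero. Proposition 3.5 and Markov's inequality give $P(\langle\hat f,\theta\rangle\ge\Delta/2)=O(1/\log n)$. Apply Lemma 3.1. □

**Proposition 3.4.** *With probability bounded away from zero, some lower set of mass at least $0.81$ has gain at least $\kappa\sqrt{J/n}$.*

*Proof.* Construct $\tilde G$ like $G_J$, but stop adding terms inside an interval once its slope exceeds $1/(2a)$ in absolute value. Then $g=a\tilde G$ satisfies observation i. At a fixed non-dyadic $x$, the slopes of the $G_k$ form a martingale with second moment at most $J$. The maximal inequality gives $P(\tilde G(x)\ne G_J(x))\le4a_0^2$.

Let $\Phi(z)=\int_{-\infty}^z\phi$. Then

$$\int_{y\le g(x)}\vartheta=s\sqrt{\frac an}\ \sum_{k<J}\ \sum_{|I|=2^{-k}}\int_I\sigma_I\,\Phi\big(2^k(\tilde G-G_k)\big)\,dx.\tag{3}$$

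For $x\in I$, write $2^k(G_J-G_k)(x)=\sigma_I\Lambda+\Gamma$, where $\Lambda=2^k\operatorname{dist}(x,I^c)$. The variable $\Gamma$ is independent of $\sigma_I$, and $|\Gamma|\le\frac14$. Since $\Phi'\ge1$ on $[-1,1]$,

$$\mathbb E\,\sigma_I\Phi(\sigma_I\Lambda+\Gamma)=\mathbb E\,\sigma_I[\Phi(\sigma_I\Lambda+\Gamma)-\Phi(\Gamma)]\ge\Lambda/12 .$$

The average of $\Lambda$ is $\frac14$. So each level of the double sum in (3) has mean at least $\frac1{48}-4a_0^2\|\Phi\|_\infty$, which is at least $\frac1{96}$ for small $a_0$.

The double sum never exceeds $J\|\Phi\|_\infty$. It therefore exceeds $J/200$ with probability bounded away from zero. Finally, $sJ\sqrt{a/n}=s_0\sqrt{a_0J/n}$, and replacing $\vartheta$ by $\theta$ costs $O(n^{-1/2})$. □

**Proposition 3.5.** *For small $s_0$, every calibrator satisfies $\mathbb E\langle\hat f,\theta\rangle^2\le C/n$.*

*Proof.* Let $\mathcal L_\theta$ be the likelihood ratio of the sample against $\theta=0$. Let $\theta'$ be an independent copy of $\theta$, and put $\Xi=n\langle\theta,\theta'\rangle$. Then

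$$\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}=\Big(1+\frac{\langle\theta,\theta'\rangle}{p(1-p)}\Big)^n\le e^{C|\Xi|}.$$

Since $\|\hat f\otimes\hat f\|_2\le1$, Cauchy–Schwarz gives

$$\mathbb E\langle\hat f,\theta\rangle^2=\mathbb E_0\big\langle\hat f\otimes\hat f,\ \mathbb E_\theta[\mathcal L_\theta\,\theta\otimes\theta]\big\rangle\le\frac1n\big(\mathbb E\,\Xi^2e^{C|\Xi|}\big)^{1/2}.\tag{4}$$

For $|I|=2^{-k}$, define the *state* $z_I=(d,d')$ to be $2^k$ times the difference of the two copies of $G_k$ at the endpoints of $I$. Different levels of $\vartheta$ have disjoint Fourier supports in $y$. Hence, with $\chi=\phi*\phi$,

$$\Xi=s^2\sum_I\sigma_I\sigma_I'\,\rho(z_I)+O(1),\qquad\rho(d,d')=\int_0^1\chi(d+t(d'-d))\,dt .$$

Given the coarser levels, the states of a level are known. The products $\sigma_I\sigma_I'$ of that level are independent, symmetric and bounded by one. The usual exponential supermartingale and Cauchy–Schwarz give, for every real $b$,

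$$\mathbb E\exp\Big(b\sum_I\sigma_I\sigma'_I\rho(z_I)\Big)\le\Big(\mathbb E\exp\Big(2b^2\sum_I\rho(z_I)^2\Big)\Big)^{1/2}.\tag{5}$$

The function $\chi$ has integral zero, so its antiderivative also decays rapidly. Consequently

$$|\rho(d,d')|\le\frac{C}{1+|d'-d|}\Big(\frac1{1+|d|}+\frac1{1+|d'|}\Big).$$

With $B=[-\frac12,\frac12]^2$, it follows that $\sum_{j\in\mathbb Z^2}\sup_{j+B}\rho^2<\infty$.

The states are linear functions of a vector uniform on a centered cube. Marginals of log-concave functions are log-concave (Prékopa, 1973). So, for any family of intervals, the probability that $z_I\in j_I+B$ for all its members is an even log-concave function of the shifts $(j_I)$. It is largest when all shifts vanish.

For small $|b|$, bound each factor $e^{2b^2\rho^2}$ by $1+4b^2\rho^2$ and expand the product. The last two observations give

$$\mathbb E\exp\Big(2b^2\sum_I\rho(z_I)^2\Big)\le\mathbb E\prod_I\big(1+Cb^2\mathbf 1_B(z_I)\big).$$

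To bound (4), we need (5) at $b=\pm Cs^2$, for which $b^2=C^2s_0^4/J$. The next lemma applies once $s_0$ is small. □

**Lemma 3.6.** *There is $\lambda_0>0$ such that $\mathbb E\prod_I(1+\lambda\mathbf 1_B(z_I))\le2$ whenever $0\le\lambda\le\lambda_0/J$.*

*Proof.* The states form a branching Markov chain. A state $z=(d,d')$ of *slope* $m=d'-d$ has children

$$z_{\rm L}=(2d,w),\qquad z_{\rm R}=(w,2d'),\qquad w=d+d'+\zeta .$$

Here $\zeta=\sigma_I-\sigma'_I$ is symmetric on $[-1,1]$ with density at most one. The children's slopes are $m\pm\zeta$. We ignore the null event that a coordinate vanishes.

*Live states.* The *gap* of $z$ is the distance from $0$ to the segment with endpoints $d,d'$. Call $z$ *live* if its gap is at most $2^{1-|m|}$, and *dead* otherwise. All states in $B$ are live.

Children of a dead state are dead. By symmetry, assume $2^{1-m}<d\le d'$. If $m\ge1$, all coordinates of the children exceed $2^{2-m}$, and their slopes are at least $m-1$. If $m<1$, all coordinates exceed $2^{2-m}+m-1\ge2$.

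If both children are live, then

$$|w|\le8\cdot2^{-|m|},\quad\text{and hence}\quad|d+d'|\le9.\tag{6}$$

Indeed, for $|m|\ge1$ the value $w$ lies between $2d$ and $2d'$, so one child has gap $|w|$. For $|m|<1$, each child's gap and absolute slope are at most two, so $|w|\le4$.

*A first moment bound.* Put $\omega(x)=\max(1,|x|^{-1/4})$, $\Omega(z)=\omega(d)\omega(d')$ and

$$H(z)=2\,\Omega(z)\,2^{-|m|/4}\,\mathbf 1\{z\text{ live},\ |d+d'|\le9\}.$$

This function is integrable, and $H\ge\Omega\mathbf 1_B\ge\mathbf 1_B$. Let $\mathsf PF(z)=\mathbb E[F(z_{\rm L})+F(z_{\rm R})]$ and $U_j=\sum_{k<j}\mathsf P^kH$. We claim that

$$U_J(z)\le C\sqrt J\,(1+|m|)\,\Omega(z)\,\mathbf 1\{z\text{ live}\}.\tag{7}$$

Suppose first that a random state has density at most $\mathbf 1\{|m-m_0|\le2\}$. For fixed $\zeta$, each of the two child maps has Jacobian two and shifts the slope by $\pm\zeta$. The mean density of generation $k$ is therefore at most

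$$\sup_xP(|\zeta_1+\dots+\zeta_k-x|\le2)\le C/\sqrt{k+1}.$$

Since $H$ is integrable, such a state has $\mathbb EU_J\le C\sqrt J$.

Now start from a fixed $z$. Its leftmost descendant at depth $i\ge1$ has first coordinate $2^id$ and absolute slope at most $|m|+i$. It can be live only if $2^i|d|\le2+|m|+i$. This holds for at most $C(1+|m|)\omega(d)$ values of $i$.

For each such $i$, the descendant's own expected value of $H$ is at most $C\omega(2^id)$. These terms sum to at most $C(1+|m|)\omega(d)$. Given the state at depth $i-1$, its right child has a density of the kind just treated, so that subtree contributes at most $C\sqrt J$.

The same holds for the rightmost descendants. Together with the root, these cases cover all nodes, and (7) follows.

*The recursion.* By (6) and (7), for $j\le J$,

$$\mathbb E[U_j(z_{\rm L})U_j(z_{\rm R})]\le CJ\,H(z).\tag{8}$$

Indeed, the left side vanishes wherever $H$ does. Elsewhere it is at most

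$$CJ(2+|m|)^2\,\Omega(z)\int_{|w|\le8\cdot2^{-|m|}}\omega(w)^2dw\le CJ(2+|m|)^2\,2^{-|m|/2}\,\Omega(z).$$

Let $M_j(z)$ be the expected product over the first $j$ generations. Then $M_0=1$ and $M_{j+1}=(1+\lambda\mathbf 1_B)\,\mathbb E[M_j(z_{\rm L})M_j(z_{\rm R})]$. Assume $M_j\le1+2\lambda U_j$ for some $j<J$. On $B$, (7) gives $\mathsf PU_j\le C\sqrt JH$. With (8), this yields

$$M_{j+1}\le1+2\lambda\,\mathsf PU_j+\lambda H(1+C\lambda J)\le1+2\lambda U_{j+1}$$

for small $\lambda_0$. The root has density at most $\mathbf 1\{|m|\le2\}$. Hence $\mathbb EM_J\le1+C\lambda\sqrt J\le2$. □

## 4 A NEARLY OPTIMAL CALIBRATOR

We now show that the exponent in Theorem 3.3 is sharp. Subsection 4.1 reduces the problem to maximizing $V_t(f)=t\,c(f)-e(f)$ at a fixed level $t\in[0,1]$. Subsection 4.2 solves that problem.

### 4.1 From Fixed Levels to a Target Error Rate

**Theorem 4.1.** *For $\Delta=C\sqrt{\log n/n}\,\log\log n$, there is a calibrator that, on every distribution in $\mathcal P_\Delta$, is $\Delta$-accurate and has decisive error at most $\epsilon$ with probability at least $1-\delta$.*

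*Proof.* Split the sample into $7B+1$ equal batches, where the constant $B$ satisfies $2^{1-B}<\delta/2$. On each of $B$ groups of seven batches, run Algorithm 1 below at $n+1$ equally spaced levels from $\epsilon$ to $1$. Collect all outputs and the constant rule $1$.

Let $r=C\sqrt{\log n/n}\,\log\log n$ bound the loss in Proposition 4.2. By Hoeffding's inequality, with probability $1-o(1)$ the last batch estimates $c$ and $V_\epsilon$ within $r$ for all collected rules, and hence for their mixtures. Output the mixture with the largest estimated $c$ among those with estimated $V_\epsilon\ge r$. If there is none, always refuse. The output has $V_\epsilon\ge0$.

Take $\Delta=4r/c_0$, and let $S$ attain $c_*=c^*(\epsilon-\Delta)$. Then $V_\epsilon(S)\ge4r$. It suffices to find a mixture with $c\ge c_*$ and $V_\epsilon\ge2r$, since the output then has $c\ge c_*-2r$.

Within a group, let $f_t$ be the output with the larger true $V_t$. At $t=1$ use the constant rule $1$, which maximizes $V_1$. Let $t'$ be the smallest level with $P(c(f_{t'})\ge c_*)\ge\frac12$, and let $t$ be the preceding level, if there is one. These levels are deterministic. With probability at least $1-2^{1-B}-o(1)$:

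- Proposition 4.2 holds at both levels in all groups;
- some group has $c(f_{t'})\ge c_*$;
- if $t$ exists, some group has $c(f_t)<c_*$.

If $t'=\epsilon$, the first of these rules suffices. Otherwise mix the two to obtain decisive rate exactly $c_*$. The mixture has $V_t\ge V_t(S)-r-1/n$. It has the same decisive rate as $S$, so $V_\epsilon\ge V_\epsilon(S)-2r\ge2r$. □

### 4.2 Calibration at a Fixed Level

The algorithm first finds a zone that contains the optimal boundary and on which tossing a coin loses little. If the zone contains much signal, a non-monotone rule recovers that loss. If it contains little, we select the coefficients that matter and optimize with those only.

**Algorithm 1** Calibration at level $t$
Input: seven independent batches. Output: rules $f^1,f^2$.

```
1: Bracket (batch 1): find lower sets S- and S+ enclosing an optimal set.
2: Bet (batch 2): form f1 from the Haar coefficients inside S+ \ S-.
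3: Select (batches 2-6): keep large coefficients and squares with detected energy.
4: Optimize (batch 7): find the best set f2 between S- and S+,
   using only the kept coefficients.
```

**More Notation & Observations:**

i. In this subsection each batch has $n$ points, and $J$ is the largest integer with $J4^J\le n$. Divide the unit square into pixels of side $2^{-J}$, and put $\Theta(f)=\sqrt n\,V_t(f)$. Rounding a lower set to a union of pixels changes $\Theta$ by at most $C\sqrt J$. From now on, lower sets are unions of pixels, and $S^*$ maximizes $\Theta$ among them.

ii. A batch gives the unbiased estimate $\hat\Theta(f)=n^{-1/2}\sum_i(t-\xi_i)f(W_i)$. Norms and inner products of functions now refer to Lebesgue measure. If $f$ is constant on pixels, then $\|f\|_\infty\le2^J\|f\|_2$. Bernstein's inequality therefore gives

$$\big(\mathbb E|\hat\Theta(f)-\Theta(f)|^q\big)^{1/q}\le C\sqrt q\,\|f\|_2\qquad(2\le q\le10J).\tag{9}$$

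iii. A *square* is a dyadic square $Q$ of side $h_Q>2^{-J}$. Let $\psi_Q$ be the vector of its three orthonormal Haar functions. Put $s_Q=\Theta(\psi_Q)$, and write a batch's estimate as $y_Q=s_Q+z_Q$. By (9), with probability $1-o(1)$, all $|z_Q|$ and $|\hat\Theta(1)-\Theta(1)|$ are at most $C_1\sqrt J$, where $C_1\ge1$.

iv. Each Haar function of $Q$ is the $u$-derivative or the $v$-derivative of a function $\Psi_Q$ supported in $Q$, bounded by $\frac12$, and affine on each quarter of $Q$. In the first case, its integral over a lower set $S$ is

$$\int_0^1\Psi_Q(u_S(v),v)\,dv,\tag{10}$$

where $u_S(v)$ is the length of the horizontal section of $S$. The second case is symmetric. Let $\ell_Q\le2h_Q$ be the length of the staircase boundary of $S$ in the interior of $Q$. Then $|\langle\psi_Q,\mathbf 1_S\rangle|\le\ell_Q$. The staircase has length at most two and enters at most $2/h$ squares of side $h$.

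v. For weights $w_Q\ge0$, two fresh batches estimate the *energy* $\mathcal E=\sum w_Q|s_Q|^2$ by $\hat{\mathcal E}=\sum w_Q\,y_Q\cdot y'_Q$. For $2\le q\le10J$, with probability at least $1-e^{-q}$,

$$|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+C_2\,q\,\|w\|_2 .\tag{11}$$

Indeed, by (9) the terms linear in the noise have $q$-norm at most $C\sqrt{q\|w\|_2\mathcal E}$. Applying (9) conditionally, and then Minkowski's inequality, bounds the bilinear term by $Cq\|w\|_2$. Markov's inequality gives (11).

**Proposition 4.2.** *If $\mu$ has density at most $L$, then with probability $1-o(1)$, uniformly in $t$ and the distribution,*

$$\max\{\Theta(f^1),\Theta(f^2)\}\ge\Theta(S^*)-C\sqrt J\log J .$$

*Proof.* We specify and analyze the four steps. At each step we condition on the earlier batches and their high probability events.

**Bracket.** For lower sets $S,S'$, let $\operatorname{wd}(S\setminus S')$ be the total length of the two coordinate projections of $S\setminus S'$. By (10), the absolute Haar coefficients of this set sum to at most $3J\operatorname{wd}(S\setminus S')$. Observation iii then gives

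$$|(\hat\Theta-\Theta)(S\setminus S')|\le J^2\operatorname{wd}(S\setminus S')\quad\text{for all }S,S'.\tag{12}$$

Define two lower sets:

- $S_+$ is the union of all $S$ such that $\hat\Theta(S\setminus S')\ge-J^2\operatorname{wd}(S\setminus S')$ for every $S'$.
- $S_-$ is the intersection of all $S$ such that $\hat\Theta(S'\setminus S)\le J^2\operatorname{wd}(S'\setminus S)$ for every $S'$.

Lower sets are closed under unions and intersections. So optimality and (12) show that $S^*$ passes both tests, and $S_-\subseteq S^*\subseteq S_+$.

At most $4^J$ of the defining sets suffice to form $S_+$, one for each pixel. Add them to $S^*$ in random order. By (12), each new piece $A$ has $\Theta(A)\ge-2J^2\operatorname{wd}(A)$. The $i$th piece meets a given row or column only if the $i$th set has a strictly longer section there than its predecessors. This has probability at most $1/i$. The expected total width is thus at most $2(1+\log4^J)\le4J$. Arguing likewise with intersections, we obtain

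$$\Theta(S_\pm)\ge\Theta(S^*)-8J^3.\tag{13}$$

**Bet.** Let $\mathcal Z$ be the family of squares contained in $Z=S_+\setminus S_-$. Put

$$f^1=\frac{\mathbf 1_{S_-}+\mathbf 1_{S_+}}2+\frac1{4J}\sum_{Q\in\mathcal Z}h_Q\,b_Q\cdot\psi_Q,\qquad b_Q=\frac{y_Q}{\max(|y_Q|,J)}.$$

Each summand is at most $\sqrt3$ in absolute value, and each point lies in at most $J$ squares. So $f^1$ takes values in $[0,1]$.

Let $N=\sum_{Q\in\mathcal Z}h_Q\min(|s_Q|^2,J^2)$. By observation iii, a square with $|s_Q|>J/2$ has $b_Q\cdot s_Q\ge|s_Q|/4$. Every other square has $b_Q=y_Q/J$. By (9), the sum of $h_Q\,s_Q\cdot z_Q$ over these other squares has variance at most $CN$.

If $N\ge J^6$, it follows that $\sum h_Q\,b_Q\cdot s_Q\ge N/(10J)$ with probability $1-o(1)$. Then (13) gives

$$\Theta(f^1)\ge\Theta(S^*)-8J^3+J^4/40\ge\Theta(S^*).$$

For the rest of the proof, assume $N<J^6$.

**Select.** Call $Q\in\mathcal Z$ *large* if $|y_Q|>2C_1\sqrt J$ in batch 2. Let $\mathcal D$ contain the other squares of $\mathcal Z$. Then

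$$\sum_{Q\text{ large}}h_Q\le J^6,\qquad\sum_{Q\in\mathcal D}h_Q|s_Q|^2\le J^6,\qquad\max_{Q\in\mathcal D}|s_Q|\le3C_1\sqrt J.\tag{14}$$

Let $K_0$ be the smallest power of two that is at least $64\log_2J$. Consider $Q\in\mathcal Z$ and a power of two $K\in[K_0,J]$. Measure depths relative to $Q$. The *window* $\mathcal W$ of $(Q,K)$ consists of the squares of $\mathcal D$ inside $Q$ at depths in $[K,2K)$. We ignore empty windows. For $\mathcal V\subseteq\mathcal W$ and $P\subseteq Q$ of depth below $K$, put

$$\nu(P,\mathcal V)=\sum_{R\in\mathcal V,\ R\subset P}\frac{h_R}{h_P}|s_R|^2,\qquad\nu(P)=\nu(P,\mathcal W).$$

Each square lies in at most $J$ windows, so

$$\sum_{Q,K}h_Q\,\nu(Q)\le J^7.\tag{15}$$

*First test.* For $R\in\mathcal W$, let $\tau(R)$ be the average of $\nu(P)$ over the ancestors $P$ of $R$ at depths in $[K/2,K)$. This is an energy. It gives $R'$ a weight of at most $4h_{R'}/(Kh_P)$, where $P$ is the smallest of these ancestors containing $R'$. Hence $\|w\|_2^2\le(16/K^2)(K/2)K=8$.

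Take $q=30\log J$ and $\tau_0=3C_2q$. Using batches 3 and 4, *mark* $R$ for this window if $\hat\tau(R)\ge3\tau_0$. Call $R$ *heavy* if $\tau(R)\ge8\tau_0$. By (11), a heavy square is unmarked with probability at most $J^{-30}$. A square with $\tau(R)\le\tau_0$ is marked with probability at most $J^{-30}$.

*Second test.* Let $\sigma(\mathcal V)^2=\sum_{R\in\mathcal V}(h_R/h_Q)^2$, which is at most $J$. Using batches 5 and 6, *flag* $Q$ if

$$\hat\nu(Q,\mathcal V)\ge1/J+10C_2J\sigma(\mathcal V)$$

for some $K$, where $\mathcal V$ is either the whole window or its marked part. With probability $1-o(1)$, (11) holds with $q=10J$ for all these tests. This has two consequences:

- A flagged square has $\nu(Q)\ge2/(3J)$ for some $K$.
- A square is flagged whenever $\nu(Q,\mathcal V)\ge2/J+40C_2J\sigma(\mathcal V)$ for a tested $\mathcal V$.

Let $\mathcal K$ consist of the large squares, the flagged squares, and the squares containing pixels of both $Z$ and its complement. Squares of the last kind are cut by the boundary of $S_+$ or $S_-$. By (14), (15) and observation iv,

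$$\sum_{Q\in\mathcal K}h_Q\le2J^8.\tag{16}$$

*Heavy energy is detected.* If $\nu(Q)\ge J^2$, the whole window flags $Q$. Suppose that $\nu(Q)<J^2$. The average of $\nu(P)$ over all squares of depth $j$ is $2^{-j}\nu(Q)$, which is at most $J^{-30}$ for $j\ge K/2$. So, at each depth, the squares with $\tau(R)>\tau_0$ cover at most a fraction $J^{-30}$ of $Q$. Therefore $\mathbb E\,\sigma(\text{marked})^2\le2J^{-29}$.

Call such a window *exceptional* if $\sigma(\text{marked})>J^{-3}$, or if unmarked squares carry more than half of $\nu(Q,\text{heavy})$. By Markov's inequality this has probability at most $J^{-20}$. By (15), with probability $1-o(1)$,

$$\sum_{(Q,K)\text{ exceptional}}h_Q\,\nu(Q)\le1.\tag{17}$$

Every other window of an unflagged square has $\nu(Q,\text{heavy})\le6/J$.

*Omitted coefficients contribute little.* We claim that, simultaneously for all lower sets $S$,

$$\sum_{R\in\mathcal Z\setminus\mathcal K}\ell_R|s_R|\le C\sqrt J\log J.\tag{18}$$

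Let $\mathcal U$ be the family of maximal squares among the unflagged $Q\in\mathcal Z$ with $\ell_Q>0$. They are disjoint, and every square contributing to (18) lies in one of them. Observation iv gives

$$\sum_{Q\in\mathcal U}\ell_Q\le2,\qquad\sum_{Q\in\mathcal U}h_Q\le2J .$$

By (14), depths below $K_0$ contribute at most $CK_0\sqrt J$ to (18). For the remaining depths, we bound $\sum\ell_R|s_R|^2$ over all windows of all $Q\in\mathcal U$. There are $O(\log J)$ values of $K$. By (17) and the sentence following it, the heavy squares contribute $O(\log J)$.

If $R$ is not heavy, then at least $K/4$ of the ancestors defining $\tau(R)$ have $\nu(P)\le16\tau_0$. Charging $R$ equally to those ancestors gives

$$\sum_{R\in\mathcal W\text{ not heavy}}\ell_R|s_R|^2\le64\tau_0\max_{K/2\le j<K}\ \sum_{P\text{ of depth }j,\ \ell_P>0}h_P .$$

Inside $Q$, the staircase is one monotone arc. It enters at most $\ell_Q/h+4$ squares of side $h$. The last sum is thus at most $\ell_Q+h_Q/J$, and these bounds add up to at most four over $\mathcal U$.

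Summing over $K$ gives $\sum\ell_R|s_R|^2\le C\log^2J$. Since $\sum_R\ell_R\le2J$, Cauchy–Schwarz proves (18).

**Optimize.** Using batch 7, let $f^2$ be a lower set $S$ with $S_-\subseteq S\subseteq S_+$ that maximizes

$$\hat\Theta(1)\operatorname{area}(S)+\sum_{Q\in\mathcal K}y_Q\cdot\langle\psi_Q,\mathbf 1_S\rangle .$$

Compare this objective with the Haar expansion of $\Theta(S)$. Squares disjoint from $Z$ contribute a term that does not depend on $S$. The other omitted squares are controlled by (18). It remains to bound the noise.

Take one of the three Haar types, say a $u$-derivative. By (10), its noise is $\int F(u_S(v),v)\,dv$, where $F=\sum_{Q\in\mathcal K}z_Q\Psi_Q$ and $z_Q$ now denotes the coordinate of that type. Define

$$m_Q=\sup_Q\Big|\sum_{P\in\mathcal K,\ P\supseteq Q}z_P\Psi_P\Big| .$$

The inner sum is affine on each quarter of $Q$. So $m_Q$ is the largest absolute value of sixteen linear forms, each with coefficient norm at most $\sqrt J$. By (9), $(\mathbb E\,m_Q^q)^{1/q}\le C\sqrt{qJ}$.

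At each point, $|F|\le m_Q$ for the smallest kept square $Q$ containing it, and $F=0$ if there is none. Taking $q=\log J$ and using (16),

$$\mathbb E\sup_S\int|F(u_S(v),v)|\,dv\le\Big(\sum_{Q\in\mathcal K}h_Q\,\mathbb E\,m_Q^q\Big)^{1/q}\le C\sqrt{J\log J}.$$

With probability $1-o(1)$, the total noise is therefore at most $\sqrt J\log J$. Up to an additive constant, the objective is then uniformly within $C\sqrt J\log J$ of $\Theta(S)$. Since $S^*$ is a candidate, the proposition follows. □

## 5 DISCUSSIONS

The logarithm in the stated rate of ICP is unnecessary for one threshold when the decisive rate is bounded below. It becomes necessary once calibration competes with all monotone uses of a score and its conjugate. Under our assumptions it is also sufficient up to a factor $\log\log n$, provided the calibrated rule may be non-monotone. No change to the stopping criterion $(n_{\rm err}+1)/(n_{\rm dec}+1)\le\epsilon$ can reach that rate while the output remains a lower set.

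The results are asymptotic, and we make no claim about the constants or the running time of Algorithm 1. We have not determined whether the factor $\log\log n$ can be removed.
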